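# Conformal Prediction for Hierarchical Data: The Price of Reconciliation under Simultaneous Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Principato et al. (2026a) proved that, for elliptical residuals, a data-free projection onto the coherent subspace never increases the expected total squared length of component-wise conformal intervals. We determine how much of this guarantee survives when the $m$ intervals must cover simultaneously. It fails on every hierarchy containing a genuine aggregate, even for Gaussian residuals. In the Gaussian case, their projection inflates the best prediction rectangle by a worst-case factor $(1/4+o(1))\log m/\log\log m$, and no data-free projection achieves a better constant. For projections learned from $T$ residuals, the minimax inflation is of order
$$1+\frac{\log m}{T+\log\log m}.$$
The lower bounds hold on fully crossed hierarchies. The upper bound uses a new projection based on generic chaining, which has bounded inflation on every hierarchy after $O(\log m)$ residuals. Minimum-trace reconciliation with shrinkage towards the identity needs $m^{\Omega(1)}$ residuals to do the same.

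## 1 Introduction

This article studies the efficiency of forecast reconciliation when one interval is issued per node of a hierarchy and all intervals must be correct at once.

### 1.1 Motivation

Principato et al. (2026a) insert a projection into split conformal prediction [SCP] and obtain two guarantees. Ellipsoids with joint coverage get smaller (their Theorem 1), and so do rectangles with component-wise coverage (their Theorem 3). The second guarantee requires no knowledge of the covariance of the residuals.

The natural strengthening concerns rectangles with joint coverage. They are what an operator needs to size capacities at all nodes of a network while controlling the probability that any capacity is exceeded.

One can apply the component-wise theorem at level $\alpha/m$. But this compares two Bonferroni rectangles, and the total squared length of each may be too large by a factor of order $\log m$. We compare the best rectangles available before and after reconciliation.

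### 1.2 Related work

**Forecast reconciliation.** Wickramasuriya et al. (2019) and Panagiotelis et al. (2021) proved that minimum-trace [MinT] and orthogonal projections reduce quadratic errors. The closest work to ours is Principato et al. (2026a), who transferred these properties to conformal prediction. We use their setting, their size criterion and their trace inequality. Principato et al. (2026b) treat time-varying hierarchies under node-wise coverage, and Hu and Kang (2026) study how affine reconciliation interacts with marginal quantiles. We know of no earlier worst-case analysis of reconciliation for simultaneous intervals.

**Simultaneous intervals.** Conformal rectangles with joint coverage were built by Messoudi et al. (2021), Diquigiovanni et al. (2022), Sampson and Chan (2024), Lützow et al. (2026), and Rousseau and Messoudi (2026). Choi and Reimherr (2018) minimize the total squared length of a Gaussian rectangle in its principal axes. These works construct a rectangle for given errors, whereas we study the effect of projecting the errors.

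### 1.3 Contributions and challenges

**Main contributions.**

- **Counterexamples on all hierarchies.** Once some node aggregates two bottom nodes, every fixed projection enlarges the best rectangle for some Gaussian residuals.
- **The exact price of data-free reconciliation.** It equals $(1/4+o(1))\log m/\log\log m$, and the projection of Principato et al. (2026a) attains it.
- **The minimax price at every sample size.** We give matching bounds over all data-based projections, that is, over all choices of the function $\mathcal P$ in their Algorithm 5 that return projections onto the coherent subspace.

**Technical challenges.** The lower bound must cover oblique projections of arbitrary norm, chosen after seeing data. We combine trace duality, a classical tool for minimal projections (see König and Tomczak-Jaegermann, 1994), with a soft-covering argument in the spirit of Wyner (1975) and Han and Verdú (1993).

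The upper bound must work with far too few residuals to estimate a covariance matrix. It rests on the majorizing measure theorem of Talagrand (1987). It also borrows two ideas from dimension reduction for clustering: preserving only the distances between cluster centers (Cohen et al., 2015), and using a Lipschitz extension in the analysis (Makarychev et al., 2019).

### 1.4 Outline

Section 2 defines the problem and the new projection. Sections 3 and 4 state the results for data-free and data-based projections, with sketches of the arguments. The appendices contain the complete proofs.

**Notation.** The level $\alpha\in(0,1)$ is fixed. Positive constants $c,C$ depend only on $\alpha$ and may change from line to line. Asymptotics are as $m\to\infty$. We write $[m]=\{1,\dots,m\}$, $\gamma$ for the standard Gaussian measure and $g$ for a standard Gaussian vector. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. We set $0/0=0$.

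## 2 Objectives and methodology

**Setting.** Observations $y\in\mathbb R^m$ lie in the coherent subspace $\operatorname{Im}(H)$, where $H$ is an $m\times n$ matrix whose first $n$ rows form $\mathrm{Id}_n$. A trained regressor $\hat\mu$ has residuals $\hat s=y-\hat\mu(x)$. If $P$ is a projection onto $\operatorname{Im}(H)$, possibly oblique, then $P\hat\mu$ has residuals $P\hat s$.

**Assumption 1.** The residuals are i.i.d. Gaussian, with unknown mean and unknown covariance $\Sigma\neq0$.

Gaussian laws are elliptical, so our lower bounds hold within the assumptions of Principato et al. (2026a). Every Gaussian law occurs in a model whose data reveal nothing beyond the residuals: take $x$ with that law, $y=0$ and $\hat\mu(x)=-x$.

**Example 1 (crossed hierarchies).** Let $q=\lceil d/\log 2\rceil$. Classify a quantity by $d$ attributes with $q-1$ categories each, and record all cells and all marginal totals. This defines a 0/1 matrix $H_d$ with $m=q^d$ and $n=(q-1)^d$.

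### 2.1 Objectives, part 1: simultaneous coverage

We look for intervals $J_1,\dots,J_m$ such that a new observation satisfies
$$\mathbb P\big(\forall i\in[m],\ y_i-(P\hat\mu(x))_i\in J_i\big)\ge1-\alpha. \tag{1}$$

### 2.2 Objectives, part 2: efficiency

For positive weights $w$, the size of a rectangle is $\sum_iw_i|J_i|^2$. By Anderson's inequality, the best intervals are centered at the mean. The smallest size with coverage $1-\alpha$ is thus $4\Phi(\Sigma)$, where
$$\Phi(\Sigma)=\min\Big\{\sum_iw_i\ell_i^2:\ \mathbb P_{s\sim\mathcal N(0,\Sigma)}\big(\forall i,\ |s_i|\le\ell_i\big)\ge1-\alpha\Big\}.$$

**Definition 1.** The *inflation* of a projection and the *minimax inflation* are
$$\mathcal I(P,\Sigma)=\frac{\Phi(P\Sigma P^\top)}{\Phi(\Sigma)},\qquad \mathcal R(m,T)=\sup_{H,w}\ \inf_{\hat P}\ \sup\ \mathbb E\big[\mathcal I(\hat P,\Sigma)\big].$$
Here $H$ has at most $m$ rows, $\hat P$ is a projection onto $\operatorname{Im}(H)$ computed from $H$, $w$ and $T$ residuals, and the inner supremum is over the laws of Assumption 1.

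Under component-wise coverage, $\Phi(\Sigma)$ would be proportional to $\sum_iw_i\Sigma_{ii}$. The minimax inflation would then equal $1$ already for $T=0$, thanks to the projection used by Principato et al. (2026a),
$$P_w=H\big(H^\top\operatorname{diag}(w)H\big)^{-1}H^\top\operatorname{diag}(w).$$
Definition 1 assumes perfect calibration. Section 4.3 removes this idealization.

### 2.3 Methodology: reconciliation by chaining

Our projection has the MinT form, but its matrix $\Gamma$ is not an estimate of $\Sigma$. It records which residuals move together, at every resolution. We state it for unit weights. In general, first multiply coordinate $i$ by $\sqrt{w_i}$.

A sequence $(\mathcal T_k)_{k\ge0}$ of subsets of a finite set $\mathcal T\ni0$ is *admissible* if $\mathcal T_0=\{0\}$, $|\mathcal T_k|\le2^{2^k}$, and $\mathcal T_k=\mathcal T$ for large $k$.

> **Algorithm 1 (chaining projection).** Input: residuals $\hat s_1,\dots,\hat s_T$.
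>
> 1. Let $\nu=\lfloor T/2\rfloor$. Let $\hat A$ be the $m\times\nu$ matrix with columns $(\hat s_{2t}-\hat s_{2t-1})/\sqrt{2\nu}$, and call its rows $\hat a_i$.
> 2. Let $\hat\ell$ attain $\Phi(\hat A\hat A^\top)$, and set $p_i=\hat a_i/\hat\ell_i$.
> 3. Choose an admissible sequence for $\{0,p_1,\dots,p_m\}$ minimizing $\max_i\sum_k2^{k/2}\operatorname{dist}(p_i,\mathcal T_k)$. Let $\pi_k(i)$ be a point of $\mathcal T_k$ nearest to $p_i$.
> 4. The *links* of node $i$ are the triples $e=(k,\pi_{k-1}(i),\pi_k(i))$ with $k\ge1$ and length $\delta_e=\|\pi_k(i)-\pi_{k-1}(i)\|>0$. Call their set $\mathcal E_i$, and write $k_e=k$. Nodes may share links. Nodes with $\hat\ell_i=0$ get none.
> 5. Set
> $$D_{ie}=\hat\ell_i\delta_e\mathbf 1_{e\in\mathcal E_i},\qquad \omega_e=2^{k_e/2}\delta_e\sum_{i:\,e\in\mathcal E_i}\hat\ell_i^2,\qquad \Gamma=D\operatorname{diag}(\omega)^{-1}D^\top+\frac{\mathrm{Id}_m}{\log m}.$$
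> 6. Return $\hat P=H(H^\top\Gamma^{-1}H)^{-1}H^\top\Gamma^{-1}$.

## 3 Analysis of data-free projections

The exact guarantee is lost even on the hierarchy Total = A + B.

**Proposition 1.** *Suppose that some row of $H$ has at least two non-zero entries. For all weights $w$ and every projection $P$ onto $\operatorname{Im}(H)$, there exists $\Sigma$ with $\mathcal I(P,\Sigma)>1$.*

The next result determines how large the loss can be.

**Theorem 1.** *Over hierarchies with at most $m$ nodes,*
$$\sup_{H,w,\Sigma}\mathcal I(P_w,\Sigma)=\Big(\frac14+o(1)\Big)\frac{\log m}{\log\log m}.$$
*The lower bound holds on crossed hierarchies, with unit weights and with $\Sigma_{ii}=1$ for all $i$.*

*Sketch of proof.* Split the nodes into about $\log m$ groups, each driven by a few common factors. Simultaneous coverage then costs about $2\log\log m$ per node. Write $P_w=(\mathrm{Id}+Q)/2$, where $Q$ is a reflection. This reflection mixes the groups and raises the cost to $2\log m$ per node. The factor $1/2$ in front of $Q$ gives the constant $1/4$.

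Conversely, variance outside a well-chosen subspace of dimension $k$ already costs about $2\log k$ per unit before reconciliation. Variance inside it costs $O(k)$ per unit afterwards. One takes $k$ slightly below $\log m$.

**Remark 1.** Principato et al. (2026a) recommend weighted least squares [WLS] in practice. With exact unit variances, WLS is the orthogonal projection, so it suffers the same lower bound.

**Remark 2.** Their oracle guarantee does extend. For invertible $\Sigma$, the exact MinT projection satisfies $P\Sigma P^\top\preceq\Sigma$. Its inflation is therefore at most $1$, by Anderson's inequality.

## 4 Analysis of data-based projections

### 4.1 Efficiency results: the minimax inflation

Our main result describes the passage from Theorem 1 to bounded inflation.

**Theorem 2.** *For all $m\ge3$ and $T\ge0$,*
$$c\Big(1+\frac{\log m}{T+\log\log m}\Big)\le\mathcal R(m,T)\le C\Big(1+\frac{\log m}{T+\log\log m}\Big).$$
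*If $T=o(\log\log m)$, then $\mathcal R(m,T)=(1/4+o(1))\log m/\log\log m$, so that $P_w$ is asymptotically minimax.*

For the lower bound, we give each group more than $T$ factors, so that part of every loading vector is independent of the data. The upper bound combines Theorem 1 with the following guarantee.

**Theorem 3.** *Under Assumption 1, for all $H$, $w$ and $T\ge12$, Algorithm 1 satisfies*
$$\mathbb E\big[\mathcal I(\hat P,\Sigma)\big]\le C\Big(1+\frac{\log m}{T}\Big).$$

*Sketch of proof.* We show that $\Phi(\Sigma')\le C\operatorname{Tr}(\Gamma^{-1}\Sigma')$ for every covariance $\Sigma'$. At the true $\Sigma$, this linear bound is tight in expectation up to a factor $C(1+\log m/T)$. The Pythagorean trace inequality then applies to the linear bound.

### 4.2 Efficiency results: comparison with covariance shrinkage

Plugging a regularized sample covariance into MinT requires exponentially more data.

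**Proposition 2.** *Take $H=H_d$, unit weights and $T=m^{o(1)}$. Let $\hat P$ be the MinT projection for $\hat\Sigma+\lambda\,\mathrm{Id}_m$, where $\hat\Sigma$ is the sample covariance of $T$ residuals. There exists $\Sigma$ such that, for every sample and every $\lambda>0$,*
$$\mathcal I(\hat P,\Sigma)\ge\Big(\frac14-o(1)\Big)\frac{\log m}{\log\big((T+1)\log m\big)}\longrightarrow\infty.$$

### 4.3 Efficiency results: finite calibration sets

Consider procedures that choose $\hat P$ from $T$ residuals, then choose $J_1,\dots,J_m$ using $T_{\rm calib}$ further residuals. We require (1) on average over the data, for all Gaussian laws.

**Corollary 1.** *For every $T_{\rm calib}\ge C\log m$, the minimax value of $\mathbb E\big[\sum_iw_i|J_i|^2\big]/\Phi(\Sigma)$ over these procedures, with suprema as in Definition 1, is of order $1+\log m/(T+\log\log m)$. The upper bound is achieved by an SCP procedure whose coverage holds for arbitrary i.i.d. residuals.*

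## 5 Discussion and future work

Simultaneous coverage is cheap when many residuals move together. A projection can destroy this structure while reducing the total variance. Preserving it up to a constant takes about $\log m$ residuals.

The results have several limits. The inflation grows slowly and the extremal hierarchies are very large, so Theorem 1 does not predict large losses at ordinary sizes. The upper bounds are proved for Gaussian residuals only, and we have not studied the running time of Algorithm 1. The lower bounds concern projections, and do not apply to nonlinear reconciliation. It remains open how many residuals are needed for inflation $1+\varepsilon$.

# Appendices

- Appendix A collects facts on Gaussian rectangles.
- Appendix B proves the lower bounds in Theorems 1 and 2, and Proposition 2.
- Appendix C proves Theorem 3 and the upper bounds in Theorems 1 and 2.
- Appendix D proves Proposition 1 and Corollary 1.

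## A Background on Gaussian rectangles

Multiplying coordinate $i$ by $\sqrt{w_i}$ reduces everything to unit weights. Let $V$ be the rescaled coherent subspace. Then $P_w$ becomes the orthogonal projection $\Pi$ onto $V$, and $Q=2\Pi-\mathrm{Id}$ is symmetric and orthogonal. The orthogonal projection onto another subspace $F$ is denoted by $\Pi_F$.

We use the following published results. See Boucheron et al. (2013) for the second and third.

- **Anderson (1955).** If $K$ is convex and symmetric and $\xi$ is centered Gaussian, then $\mathbb P(\xi+x\in K)\le\mathbb P(\xi\in K)$ for all $x$.
- **Poincaré and concentration inequalities.** If $f$ is $L$-Lipschitz, then $\operatorname{Var}f(g)\le\mathbb E\|\nabla f(g)\|^2$ and $\mathbb P(f(g)>\mathbb Ef(g)+t)\le e^{-t^2/(2L^2)}$.
- **Sudakov–Fernique.** If $\|x_i-x_j\|\le\|x_i'-x_j'\|$ for all $i,j$, then $\mathbb E\max_i\langle x_i,g\rangle\le\mathbb E\max_i\langle x_i',g\rangle$.
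- **Kirszbraun (1934).** A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant.
- **Talagrand (1987; 2014, Chapter 2).** Every finite set $\mathcal T\ni0$ in a Euclidean space has an admissible sequence such that, for a universal constant $C$,
$$\max_{p\in\mathcal T}\sum_{k\ge0}2^{k/2}\operatorname{dist}(p,\mathcal T_k)\le C\,\mathbb E\max_{p\in\mathcal T}|\langle p,g\rangle|.$$

For a matrix $B$ with rows $b_1,\dots,b_m$, set $K_{B,\ell}=\{y:\forall i,\ |\langle b_i,y\rangle|\le\ell_i\}$. For $\beta\in(0,1)$, call $\ell$ *$\beta$-feasible for $B$* if $\gamma(K_{B,\ell})\ge\beta$. Let $\phi_\beta(B)$ be the least Euclidean norm of such a vector. With $\phi=\phi_{1-\alpha}$, we have $\Phi(BB^\top)=\phi(B)^2$.

Define $z_k=z_k(\beta)$ by $\mathbb P(|\mathcal N(0,1)|\le z_k)^k=\beta$. Then $z_k\sim\sqrt{2\log k}$.

**Lemma 1.** *Let $\ell$ be $\beta$-feasible for $B$.*

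*(a) If $B'B'^\top\preceq BB^\top$, then $\ell$ is $\beta$-feasible for $B'$.*

*(b) We have $z_1\|b_i\|\le\ell_i$ for all $i$, and $z_1\|B\|_F\le\phi_\beta(B)\le\sqrt{2\log(2m/(1-\beta))}\,\|B\|_F$.*

*(c) We have $\mathbb E\max_i(\langle b_i,g\rangle/\ell_i)^4\le C_\beta$. Hence $\phi_{\beta'}\le C_{\beta,\beta'}\,\phi_\beta$ for all $\beta'\in(0,1)$.*

*(d) We have $\phi_{1-\eta-\eta'}(B+B')\le\phi_{1-\eta}(B)+\phi_{1-\eta'}(B')$.*

*(e) For each $k\ge1$, some subspace $F$ of dimension less than $k$ satisfies $\operatorname{dist}(b_i,F)\le\ell_i/z_k$ for all $i$.*

*Proof.* For (a), the vector $Bg$ is distributed as $B'g$ plus an independent vector, and Anderson's inequality applies. The lower bounds in (b) follow from marginal coverage. The upper bound in (b), and (d), are union bounds.

For (c), the function $y\mapsto\max_i|\langle b_i,y\rangle|/\ell_i$ is $1/z_1$-Lipschitz and is at most $1$ with probability at least $\beta$. Concentration bounds its fourth moment, and Markov's inequality gives the comparison of levels.

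For (e), successively pick vectors $v_1,v_2,\dots$ among the $b_i/\ell_i$, each at distance more than $1/z_k$ from the span of its predecessors. Given the previous inner products, $\langle v_j,g\rangle$ is Gaussian with standard deviation more than $1/z_k$. It thus lies in $[-1,1]$ with conditional probability less than $\beta^{1/k}$. Picking $k$ vectors would contradict feasibility, so the process stops earlier. Let $F$ be the span of the picked vectors. ∎

## B Proofs of the lower bounds (Theorems 1 and 2, Proposition 2)

### B.1 The construction

Take $H=H_d$ with $d\to\infty$, and unit weights. With $v=(1,\dots,1,-1)^\top\in\mathbb R^q$, we have, up to the order of the nodes,
$$\Pi=(\mathrm{Id}_q-vv^\top/q)^{\otimes d}.$$
The diagonal entries equal $n/m=(1-1/q)^d=1/2+O(1/d)$. The other entries are at most $1/q$ in absolute value. Since $\log m=d\log q$, for large $d$,
$$\max_{i,j}Q_{ij}^2\le(\log m)^{-3/2}.$$

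Let $r_0=\lceil\log m\cdot\log\log m\rceil$, and assign the nodes independently and uniformly to $r_0$ classes. Call row $i$ *good* if $\sum_{j\in S}Q_{ij}^2\le2/r_0$ for every class $S$, and *bad* otherwise. Each such sum has mean $1/r_0$. By Chernoff's bound, a row is bad with probability at most
$$r_0\exp\big(-(\log m)^{3/2}/(3r_0)\big)=o(1/\log^2m).$$
We can therefore fix an assignment with at most $m/\log^2m$ bad rows and all classes of size at most $2m/r_0$.

Let $r=m^{o(1)}$ be a multiple of $r_0$. Split each class as evenly as possible into $r/r_0$ *groups*. There are $r$ groups, each of size at most $3m/r$.

For $h\ge1$, let $X$ be the random $m\times rh$ matrix with one block of $h$ columns per group. Its row $j$ carries $Z_j\sim\mathcal N(0,\mathrm{Id}_h/h)$ in the block of the group of $j$, and zeros elsewhere. The $Z_j$ are independent. All estimates below are uniform in $h$.

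Let $U$, with rows $u_i$, be the matrix $QX$ with its bad rows replaced by zero. Each $u_i$ is centered Gaussian. Its covariance is diagonal, with entries at most $2/r_0$ and trace at most $1$. With probability $1-o(1)$,
$$\max_i\|u_i\|\le2,\qquad \|U\|_{\rm op}^2\le\|X\|_{\rm op}^2\le\frac{4m}r,\qquad\|QX-U\|_F^2\le\frac m{(\log m)^{3/2}}.\tag{2}$$
The first bound fails with probability at most $me^{-r_0/4}$, by concentration. For the second, $\|X\|_{\rm op}^2$ is at most the largest group sum of the $\|Z_j\|^2$, and Chebyshev's inequality gives a failure probability of at most $6r^2/m$. The third follows from Markov's inequality.

### B.2 A linear lower bound on the size of rectangles

**Lemma 2.** *Fix $\beta,\varepsilon\in(0,1)$ and let $\tau=\sqrt{2(1-\varepsilon)\log m}$. With probability $1-o(1)$, all $m\times rh$ matrices $B$ simultaneously satisfy*
$$\tau\langle B,QX\rangle\le(1+\varepsilon)\sqrt m\;\phi_\beta(B).$$

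*Proof.* **Step 1: a mixture centered at the points $\tau u_i$ is close to $\gamma$.** Let $\Lambda_i$ be the covariance of $\tau u_i$. It is diagonal, with entries at most $4/\log\log m$ and trace at most $\tau^2$. Let $L_i$ be the density of $\mathcal N(\tau u_i,\mathrm{Id}-\Lambda_i)$ with respect to $\gamma$. Averaging over $X$ gives $\mathbb EL_i(y)=1$ for each $y$. We claim that
$$\Delta=\int\Big|\frac1m\sum_iL_i-1\Big|\,d\gamma\qquad\text{satisfies}\qquad\mathbb E\Delta=O(1/\log m).\tag{3}$$

Under the joint law $L_i(y)\,d\gamma(y)\,d\mathbb P(X)$, we can write $y=\tau u_i+(\mathrm{Id}-\Lambda_i)^{1/2}\xi$, with $\xi$ standard Gaussian and independent of $X$. Then
$$\log L_i(y)=-\tfrac12\log\det(\mathrm{Id}-\Lambda_i)+\tfrac12\big(\|y\|^2-\|\xi\|^2\big).$$
The coordinate pairs $(y_l,\xi_l)$ are independent, and each consists of two standard Gaussians with correlation $\sqrt{1-(\Lambda_i)_{ll}}$. Hence $\log L_i$ has variance $\operatorname{Tr}\Lambda_i\le2\log m$. For large $m$, its mean is at most $(1+o(1))\tau^2/2\le(1-3\varepsilon/4)\log m$. With $M=m^{1-\varepsilon/2}$, Chebyshev's inequality gives
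$$\mathbb E\int L_i\mathbf 1_{L_i>M}\,d\gamma\le\frac{32}{\varepsilon^2\log m}.\tag{4}$$

Let $\tilde L=\frac1m\sum_i\min(L_i,M)$. The matrix $U$ is a linear function, of norm at most $h^{-1/2}$, of the standard Gaussian vector $(\sqrt hZ_j)_j$. For fixed $y$, the Poincaré inequality yields
$$\operatorname{Var}\tilde L(y)\le\frac{M\tau^2}{hm^2}\sum_i\mathbb E\Big[L_i(y)\,\big\|(\mathrm{Id}-\Lambda_i)^{-1}(y-\tau u_i)\big\|^2\Big].$$
Integrated against $\gamma$, each expectation equals $\operatorname{Tr}(\mathrm{Id}-\Lambda_i)^{-1}\le2rh$. Therefore
$$\int\operatorname{Var}\tilde L\,d\gamma\le2M\tau^2r/m=m^{-\varepsilon/2+o(1)}.\tag{5}$$
With $\bar L=\frac1m\sum_iL_i$, we have
$$|\bar L-1|\le(\bar L-\tilde L)+|\tilde L-\mathbb E\tilde L|+\mathbb E(\bar L-\tilde L).$$
So (4) and (5) prove (3).

**Step 2: on average, the points $\tau u_i$ are close to every large convex set.** Let $K\ni0$ be closed and convex with $\gamma(K)\ge\beta$, and let $f=\operatorname{dist}(\cdot,K)$. By Cauchy–Schwarz, $(\int f\,d\gamma)^2\le(1-\beta)\int f^2d\gamma$. The Poincaré inequality then gives $\int f^2d\gamma\le1/\beta$.

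As $f$ is convex, $f\ge f(\tau u_i)$ on a half-space whose boundary contains $\tau u_i$. This half-space has mass $1/2$ under $L_i\,d\gamma$. On the event (2), we also have $f(\tau u_i)\le2\tau$. Thus
$$\frac1m\sum_if(\tau u_i)^2\le2\int\min(f,2\tau)^2\,\bar L\,d\gamma\le W,\qquad\text{where }W=\frac2\beta+8\tau^2\Delta.\tag{6}$$
The variable $W$ does not depend on $K$, and $\mathbb EW=O(1)$ by (3).

**Step 3: conclusion.** Work on the event (2). Let $\ell$ attain $\phi_\beta(B)$. Take $F$ from Lemma 1(e) with $k=\lceil\sqrt{\log\log m}\rceil$, and set $B'=B\Pi_{F^\perp}$. Its rows satisfy $\|b_i'\|\le\ell_i/z_k$.

By Lemma 1(a), Step 2 applies to $K=K_{B',\ell}$. Comparing $\tau u_i$ with its nearest point in $K$ gives
$$\tau\langle b_i',u_i\rangle\le\ell_i\big(1+f(\tau u_i)/z_k\big).$$
Summing, and using Cauchy–Schwarz and (6),
$$\tau\langle B',U\rangle\le\sqrt m\,\|\ell\|\big(1+\sqrt W/z_k\big).$$
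The remainder is $\langle B,QX\rangle-\langle B',U\rangle=\langle B,U\Pi_F\rangle+\langle B,QX-U\rangle$. By Lemma 1(b) and (2), $\tau$ times this remainder is at most
$$\frac{\tau\|\ell\|}{z_1}\Big(\sqrt{\frac{4km}r}+\frac{\sqrt m}{(\log m)^{3/4}}\Big)=o(1)\sqrt m\,\|\ell\|.$$
Finally, $\sqrt W/z_k\to0$ in probability, and no error factor depends on $B$. ∎

**Lemma 3.** *Fix $\beta\in(0,1)$. For each deterministic projection $P$ onto $V$, with probability $1-o(1)$,*
$$\phi_\beta(PX)^2\ge(1/2-o(1))\,m\log m.$$
*Both $o(1)$ terms are uniform in $P$.*

*Proof.* Since $QP=P$, we have $\langle PX,QX\rangle=\operatorname{Tr}(X^\top PX)$. This Gaussian quadratic form has mean $\operatorname{Tr}P=n$, whichever projection is used, and variance at most $2\|P\|_F^2$. If $\|P\|_F^2\le m^{3/2}$, it equals $(1/2+o(1))m$ with probability $1-o(1)$. Lemma 2 then gives the claim, since $\varepsilon$ is arbitrary.

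Otherwise, $Y=\|PX\|_F^2$ is a non-negative Gaussian quadratic form with mean $\|P\|_F^2>m^{3/2}$. Diagonalizing it gives $\mathbb Ee^{-tY}\le(1+2t\,\mathbb EY)^{-1/2}$. Taking $t=1/(2\eta\,\mathbb EY)$ yields $\mathbb P(Y\le\eta\,\mathbb EY)\le\sqrt{e\eta}$. With $\eta=m^{-1/4}$, Lemma 1(b) gives $\phi_\beta(PX)^2\ge z_1^2m^{5/4}$ with probability $1-o(1)$. ∎

### B.3 Lower bounds in Theorem 2

Take $r=r_0$. Build $A$ like $X$, but with blocks of $T+h$ columns and independent loadings $\theta_j\sim\mathcal N(0,\mathrm{Id}_{T+h}/h)$. Set $\Sigma=AA^\top$. The residuals are $\hat s_t=Ag_t$, with independent standard Gaussian vectors $g_t$.

**Before reconciliation.** By concentration, with probability at least $1-\alpha$, all $r$ blocks of $g$ have norm at most
$$\rho=\sqrt{T+h}+\sqrt{2\log(r/\alpha)}.$$
So $\ell_j=\rho\|\theta_j\|$ is feasible. With probability $1-o(1)$ over $A$,
$$\phi(A)^2\le\rho^2\|A\|_F^2\le(1+o(1))\,\rho^2m\,\frac{T+h}h.\tag{7}$$

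**After reconciliation.** Condition on $g_1,\dots,g_T$. In each block, these vectors almost surely span a subspace of dimension $T$. The observed residuals depend only on the components of the $\theta_j$ in these subspaces. The orthogonal components, written in orthonormal bases, form a matrix distributed as $X$ and independent of the residuals, hence of $\hat P$.

Moreover, $AA^\top\succeq XX^\top$, so $\phi_\beta(\hat PA)\ge\phi_\beta(\hat PX)$ by Lemma 1(a). Apply Lemma 3 conditionally on $\hat P$. For each fixed $\beta$, with probability $1-o(1)$, uniformly over $T$, $h$ and the rule $\hat P$,
$$\frac{\phi_\beta(\hat PA)^2}{\phi(A)^2}\ge\Big(\frac12-o(1)\Big)\frac h{T+h}\cdot\frac{\log m}{\rho^2}.\tag{8}$$

**Choice of $h$.** Note that $\log r_0\sim\log\log m$. For $h=T+1$, the right side of (8) is at least
$$\Big(\frac1{16}-o(1)\Big)\frac{\log m}{T+\log\log m}.$$
If $T=o(\log\log m)$, choose instead $h$ with $T+1=o(h)$ and $h=o(\log\log m)$. The right side becomes $(1/4-o(1))\log m/\log\log m$.

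Take $\beta=1-\alpha$. A supremum over $\Sigma$ is at least the average over $A$, so these bounds hold for the minimax inflation on $H_d$. For a general large $m$, use the largest $H_d$ with at most $m$ nodes. The logarithm of its size is $(1-o(1))\log m$.

Finally, $\mathcal R(m,T)\ge1$, because every projection leaves coherent residuals unchanged. This supplies the additive constant and covers bounded $m$. ∎

### B.4 Lower bound in Theorem 1

It remains to obtain unit variances. Take $T=0$ and $r=r_0$, with $h\to\infty$ and $h=o(\log\log m)$. Let $\bar X$ be $X$ with its rows normalized. Then $\bar X\bar X^\top$ has unit diagonal, and
$$\phi(\bar X)^2\le\rho^2m=(2+o(1))\,m\log\log m.$$
Also, $\mathbb E\|X-\bar X\|_F^2\le m\,\mathbb E(\|Z_1\|^2-1)^2=2m/h$. With $\beta=(1-\alpha)/2$, Lemma 1(d) gives
$$\phi(\Pi\bar X)\ge\phi_\beta(\Pi X)-\phi_{1-\beta}\big(\Pi(X-\bar X)\big).$$
By Lemma 1(b), the last term is $o(\sqrt{m\log m})$ in probability. By Lemma 3, some realization therefore satisfies $\phi(\Pi\bar X)^2\ge(1/2-o(1))m\log m$. ∎

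### B.5 Proof of Proposition 2

For each $x$, we have $x-\hat Px=(\hat\Sigma+\lambda\,\mathrm{Id})v$ for some $v\in V^\perp$. Applying $\Pi$ gives $(\Pi-\hat P)x=\Pi\hat\Sigma v$. Hence $\hat P-\Pi$ has rank at most $T$.

Take $h=1$ and $r=(T+1)r_0$. With probability $1-o(1)$, the matrix $X$ satisfies (2), the conclusion of Lemma 2, and
$$\|\Pi X\|_F^2=(1/2+o(1))m,\qquad\phi(X)^2\le(2+o(1))\,m\log r.$$
These two estimates follow as in Lemma 3 and (7). Fix such an $X$ and set $\Sigma=XX^\top$.

For any $\hat P$ as above, let $F$ be the row space of $(\hat P-\Pi)X$. Set $B=\hat PX\Pi_{F^\perp}=\Pi X\Pi_{F^\perp}$. Then $\phi(\hat PX)\ge\phi(B)$ by Lemma 1(a), and
$$\langle B,QX\rangle=\|\Pi X\Pi_{F^\perp}\|_F^2\ge\|\Pi X\|_F^2-\frac{4Tm}r=\Big(\frac12-o(1)\Big)m.$$
Lemma 2, with $\varepsilon$ tending to zero slowly, gives $\phi(\hat PX)^2\ge(1/2-o(1))m\log m$. We conclude with $\log r\sim\log((T+1)\log m)$. ∎

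## C Proofs of the upper bounds (Theorems 1, 2 and 3)

Write $\Sigma=AA^\top$, where $A$ is $m\times m$ with rows $a_i$. Let $\ell$ attain $\phi(A)$.

### C.1 Upper bound in Theorem 1

Take $F$ from Lemma 1(e), and decompose
$$2\Pi A=A+QA\Pi_F+QA\Pi_{F^\perp}.$$
We bound $\phi_{1-\alpha/3}$ for each term.

- For the first, Lemma 1(c) gives $C\phi(A)$.
- For the second, $\|\Pi_Fg\|^2\le3k/\alpha$ with probability at least $1-\alpha/3$. Cauchy–Schwarz in each row gives the bound $\sqrt{3k/\alpha}\,\|A\|_F\le C\sqrt k\,\phi(A)$.
- For the third, $\|QA\Pi_{F^\perp}\|_F\le\phi(A)/z_k$, and Lemma 1(b) applies.

By Lemma 1(d), for every hierarchy with at most $m$ nodes,
$$\frac{\phi(\Pi A)}{\phi(A)}\le C\sqrt k+\frac{\sqrt{2\log(6m/\alpha)}}{2z_k}.$$
For $k=\lceil\log m/(\log\log m)^2\rceil$, the right side is $(1/2+o(1))\sqrt{\log m/\log\log m}$. ∎

### C.2 Proof of Theorem 3

Lemma 1(c), Talagrand's theorem and the triangle inequality give
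$$\sum_{e\in\mathcal E_i}2^{k_e/2}\delta_e\le C\quad\text{for all }i,\qquad\text{hence}\qquad\sum_e\omega_e\le C\phi(\hat A)^2.\tag{9}$$
The least-norm formula for the matrix $\Gamma$ reads
$$x^\top\Gamma^{-1}x=\min\Big\{\sum_e\omega_e\xi_e^2+\log m\,\|\zeta\|^2:\ x=D\xi+\zeta\Big\},\tag{10}$$
and the minimizer is linear in $x$.

**Lemma 4.** *For every sample and every covariance $\Sigma'$, we have $\Phi(\Sigma')\le C\operatorname{Tr}(\Gamma^{-1}\Sigma')$.*

*Proof.* Let $x\sim\mathcal N(0,\Sigma')$ and let $(\xi,\zeta)$ be the minimizer in (10). It is centered Gaussian. Denote the standard deviations of $\xi_e$ and $\zeta_i$ by $\sigma_e$ and $\sigma_i'$.

There are at most $2^{2^{k+1}}$ links of level $k$. By a union bound, with probability at least $1-\alpha$, we have $|\xi_e|\le C2^{k_e/2}\sigma_e$ for all $e$ and $|\zeta_i|\le C\sqrt{\log m}\,\sigma_i'$ for all $i$. The half-lengths
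$$\ell_i'=C\hat\ell_i\sum_{e\in\mathcal E_i}2^{k_e/2}\delta_e\sigma_e+C\sqrt{\log m}\,\sigma_i'$$
are therefore feasible. By Cauchy–Schwarz and (9),
$$\ell_i'^2\le C\hat\ell_i^2\sum_{e\in\mathcal E_i}2^{k_e/2}\delta_e\sigma_e^2+C\log m\,\sigma_i'^2.$$
The sum over $i$ is at most $C\big(\sum_e\omega_e\sigma_e^2+\log m\sum_i\sigma_i'^2\big)=C\,\mathbb E[x^\top\Gamma^{-1}x]$. ∎

We may write $\hat a_i=Ga_i$, where $G$ is $\nu\times m$ with independent $\mathcal N(0,1/\nu)$ entries.

**Lemma 5.** *Let $\nu\ge6$ and let $\mathcal C$ be a fixed union of at most $2^\nu$ lines through the origin. Let $\kappa$ be the least constant such that $\|x-x'\|\le\kappa\|G(x-x')\|$ for all $x,x'\in\mathcal C$. Then $\mathbb E\kappa^4\le C$. In addition, $\mathbb E\,\phi(\hat A)^4\le C\phi(A)^4$.*

*Proof.* The differences $x-x'$ lie in a union of at most $4^\nu$ planes. Consider one, with orthonormal basis $f_1,f_2$. Its unit vectors $v$ satisfy
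$$\sqrt2\,\|Gv\|\ge\min\big\{\operatorname{dist}(Gf_1,\mathbb RGf_2),\ \operatorname{dist}(Gf_2,\mathbb RGf_1)\big\}.$$
Each squared distance is distributed as $\chi^2_{\nu-1}/\nu$. The Chernoff bound $\mathbb P(\chi^2_j\le j\eta)\le(e\eta)^{j/2}$ gives
$$\mathbb P(\kappa>t)\le4^\nu\cdot2\,(4e/t^2)^{(\nu-1)/2}\le8\,(16/t)^{\nu-1}.$$
For $t\ge16$, this is at most $8(16/t)^5$, which proves the first claim.

Let $Y=\max_i|\langle a_i,G^\top g\rangle|/\ell_i$, with $g$ independent of $G$. By Markov's inequality, $(\mathbb E[Y^4\mid G]/\alpha)^{1/4}\ell$ is feasible for $\hat A$. Given $g$, the vector $G^\top g$ has law $\mathcal N(0,\|g\|^2\mathrm{Id}/\nu)$. Since $\mathbb E\|g\|^4\le3\nu^2$, Lemma 1(c) gives $\mathbb EY^4\le C$. ∎

**Lemma 6.** *For $\nu\ge6$, we have $\mathbb E\operatorname{Tr}(\Gamma^{-1}\Sigma)\le C(1+\log m/\nu)\,\phi(A)^2$.*

*Proof.* **Approximation by a few lines.** Apply Talagrand's theorem to $\{0\}\cup\{a_i/\ell_i:i\in[m]\}$, and take the set of level $k$, where $2^k\le\nu<2^{k+1}$. It has at most $2^\nu$ points and lies within $C/\sqrt\nu$ of each $a_i/\ell_i$. Let $\mathcal C$ be the union of the lines spanned by its points. There is thus a deterministic matrix $\bar A$, with rows $\bar a_i\in\mathcal C$, such that $R=A-\bar A$ satisfies
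$$\|R\|_F^2\le C\phi(A)^2/\nu.\tag{11}$$

**A homogeneous inverse of $G$.** Take $\kappa$ from Lemma 5. By Kirszbraun's theorem, some $\kappa$-Lipschitz map $\Psi_0:\mathbb R^\nu\to\mathbb R^m$ satisfies $\Psi_0(Gx)=x$ on $\mathcal C$. Set $\Psi(y)=\|y\|\Psi_0(y/\|y\|)$ and $\Psi(0)=0$. This map is positively homogeneous, and still satisfies $\Psi(Gx)=x$ on $\mathcal C$.

It is also $2\kappa$-Lipschitz. Indeed, for $0<\|y\|\le\|y'\|$, let $y''=\|y\|y'/\|y'\|$. Since $\Psi_0(0)=0$,
$$\|\Psi(y')-\Psi(y)\|\le\kappa\|y'-y''\|+\kappa\|y''-y\|\le2\kappa\|y'-y\|.$$
The last step holds because $y''$ is the projection of $y'$ onto a ball containing $y$.

**A representation of the true residuals.** For a link $e=(k,p,p')$, let $v_e=(\Psi(p')-\Psi(p))/\delta_e$, so that $\|v_e\|\le2\kappa$. Homogeneity and telescoping give
$$\Psi(\hat a_i)=\hat\ell_i\Psi(p_i)=\sum_eD_{ie}v_e.$$
Since $\Psi(G\bar a_i)=\bar a_i$, we also have
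$$\|a_i-\Psi(\hat a_i)\|\le\|a_i-\bar a_i\|+2\kappa\|G(a_i-\bar a_i)\|.$$
Thus $Ag=D\xi+\zeta$, with $\xi_e=\langle v_e,g\rangle$ and $\zeta_i=\langle a_i-\Psi(\hat a_i),g\rangle$. Insert this pair in (10), average over an independent $g$, and use (9):
$$\operatorname{Tr}(\Gamma^{-1}\Sigma)\le C\kappa^2\phi(\hat A)^2+C\log m\,\big(\|R\|_F^2+\kappa^2\|RG^\top\|_F^2\big).$$
We have $\mathbb E\|RG^\top\|_F^4\le3\|R\|_F^4$. Cauchy–Schwarz, Lemma 5 and (11) finish the proof. ∎

**Conclusion.** The projection $\hat P$ is orthogonal for the inner product defined by $\Gamma^{-1}$. By the Pythagorean theorem, as in Principato et al. (2026a), $\operatorname{Tr}(\Gamma^{-1}\hat P\Sigma\hat P^\top)\le\operatorname{Tr}(\Gamma^{-1}\Sigma)$. Lemmas 4 and 6 then give
$$\mathbb E\,\Phi(\hat P\Sigma\hat P^\top)\le C\,\mathbb E\operatorname{Tr}(\Gamma^{-1}\Sigma)\le C\Big(1+\frac{\log m}T\Big)\Phi(\Sigma).\qquad∎$$

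### C.3 Upper bounds in Theorem 2

Use $P_w$ when $T<\max(12,\log\log m)$, and Algorithm 1 otherwise. Theorems 1 and 3 give the stated order. Theorem 1 also gives the upper bound with constant $1/4$. ∎

## D Proofs of Proposition 1 and Corollary 1

### D.1 Proof of Proposition 1

Here $z_1=z_1(1-\alpha)$. A single column $v$ has $\phi(v)=z_1\|v\|$. If $P\ne\Pi$, then $\|P\|_{\rm op}>1$, so a rank-one covariance proves the claim.

Now let $P=\Pi$, and let $e_1,\dots,e_m$ be the canonical basis. The vectors $\Pi e_i$ represent the coordinate functionals on $V$. By the hypothesis on $H$, they span at least $n+1$ distinct lines in a space of dimension $n$. So some $\Pi e_i$ and $\Pi e_j$ are neither parallel nor orthogonal.

Choose a unit vector $u\in V$ with $u_j=0$ and $u_i\ne0$. Set $v=\Pi e_j$ and $A=[u,\ \varepsilon e_j]$, so that $\Pi A=[u,\ \varepsilon v]$. The columns of $A$ have disjoint supports. Allocating miscoverage $\varepsilon^2$ to node $j$ and $\alpha-\varepsilon^2$ to the other nodes together gives, as $\varepsilon\to0$,
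$$\phi(A)^2\le z_1^2+O\big(\varepsilon^2\log(1/\varepsilon)\big).$$

We have $\sum_lu_lv_l=u_j=0$ and $u_iv_i\ne0$. Hence there are nodes $a,b$ and $\theta>0$ with $v_a/u_a\ge\theta$ and $v_b/u_b\le-\theta$. Let $\ell$ be feasible for $\Pi A$, and set $x=\max(\ell_a/|u_a|,\ \ell_b/|u_b|)$. By convexity, the constraints at $a$ and $b$ imply $|g_1|+\varepsilon\theta|g_2|\le x$.

If $\varphi$ is the standard Gaussian density, then
$$\mathbb P\big(|g_1|+\varepsilon\theta|g_2|\le z_1+\varepsilon\theta/2\big)=1-\alpha+2\varphi(z_1)\,\varepsilon\theta\big(\tfrac12-\mathbb E|g_2|\big)+o(\varepsilon).$$
As $\mathbb E|g_2|>1/2$, this is less than $1-\alpha$ for small $\varepsilon$. Thus $x\ge z_1+\varepsilon\theta/2$. Also, $\ell_l\ge z_1|u_l|$ for all $l$, by Lemma 1(b). It follows that
$$\phi(\Pi A)^2\ge z_1^2+z_1\theta\min(u_a^2,u_b^2)\,\varepsilon,$$
which exceeds $\phi(A)^2$ for small $\varepsilon$. ∎

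### D.2 Proof of Corollary 1

**Lower bound.** Use the random covariance of Appendix B.3 with $h=T+1$, and let $\beta=(1-\alpha)/2$. The coverage conditional on $A$ and the data has mean at least $2\beta$. It is therefore at least $\beta$ with probability at least $\beta$. On this event, Anderson's inequality gives $\sum_i|J_i|^2\ge4\phi_\beta(\hat PA)^2$.

Since (8) holds with probability $1-o(1)$, the expected ratio is at least $c\log m/(T+\log\log m)$ for large $m$. The same argument with coherent residuals, together with Lemma 1(c), gives a positive constant lower bound for all $m$.

**Upper bound.** Choose $\hat P$ as in Appendix C.3 and condition on it. Set $B=\hat PA$ and $\nu=\max(6,\lceil\log_2m\rceil)$. Split the reconciled calibration residuals into three parts.

1. From $2\nu$ of them, compute $\hat B=BG^\top$ and $\hat\ell$ as in steps 1–2 of Algorithm 1.
2. Use one more, $\tilde s_0$, to define the score $S(s)=\max_i|s_i-\tilde s_{0,i}|/\hat\ell_i\in[0,\infty]$.
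3. On the remaining $N\ge1/\alpha$ residuals, let $\hat q$ be the $\lceil(N+1)(1-\alpha)\rceil$-th smallest score.

Output the rectangle $\{s:S(s)\le\hat q\}$. The $N$ scores and the test score are exchangeable, so (1) holds for any i.i.d. residuals.

Under Assumption 1, apply Lemma 5 to the lines spanned by the rows $b_i$. These lines contain the points $\pm b_i/\hat\ell_i$. The Sudakov–Fernique inequality and Lemma 1(c) give
$$\mathbb E\Big[\max_i|\langle b_i,g\rangle|/\hat\ell_i\ \Big|\ G\Big]\le C\kappa.$$
This maximum is $\kappa/z_1$-Lipschitz in $g$, by Lemma 1(b). For a fresh reconciled residual $\tilde s$, the difference $\tilde s-\tilde s_0$ is distributed as $\sqrt2Bg$. The Poincaré inequality thus gives $\mathbb E[S(\tilde s)^2\mid G]\le C\kappa^2$.

At least $\lfloor(N+1)\alpha\rfloor\ge N\alpha/2$ calibration scores are at least $\hat q$. Hence $\hat q^2$ is at most $2/\alpha$ times the average squared score, and $\mathbb E[\hat q^2\mid G]\le C\kappa^2$. By Cauchy–Schwarz and Lemma 5,
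$$\mathbb E\Big[\sum_i|J_i|^2\ \Big|\ \hat P\Big]=4\,\mathbb E\big[\hat q^2\phi(\hat B)^2\mid\hat P\big]\le C\,\Phi(\hat P\Sigma\hat P^\top).$$
Taking expectations and using Appendix C.3 completes the proof. ∎
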